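# The Effectiveness of Limit Prediction: A Sharp Bound on the Gain from Normalizing a Universal Semimeasure

Claude

*Autonomous unpublished manuscript*

The limit of the computable prediction methods obtained from a universal semimeasure is considered. It is Solomonoff's normalized predictor, and it can win exponentially more than Kolmogorov complexity allows a computable method to win. For every finite alphabet, the least upper bound on the rate of this excess, over all universal semimeasures, is found as a function of the complexity of the predicted word. For two letters, normalization gains a factor of at most $e^{n/e+o(n)}$ in $n$ games, and the capital on an incompressible word is at most $2^{n/2+o(n)}$. Both exponents are approached by suitable universal semimeasures. The rate of the excess can be made arbitrarily small by the choice of the semimeasure, but never zero: the Martin-Löf random sequences on which the capital grows exponentially always form a set of Hausdorff dimension 1.

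## 1. Introduction

The win of a computable prediction method on a word is limited by the Kolmogorov complexity of that word. Ryabko [7, Theorem 1] proved such a bound and constructed a sequence of computable methods whose limit was to meet it exactly. We ask how much this limit really wins.

Predictions are evaluated in Kelly's game [3]. Let $A=\{0,\dots,m-1\}$, $m\ge2$. Write $x^{(t)}$ for the first $t$ letters of $x$, $\Lambda$ for the empty word, and $\log$ for $\log_2$. After a word $y$, a method $J$ stakes the share $P_J(a/y)$ of its capital on the letter $a$, and the correct stake is repaid $m$-fold. On $x\in A^n$ a unit capital becomes $2^{nL_J(x)}$, where

$$L_J(x)=\log m+\frac1n\sum_{t=1}^n\log P_J(x_t/x^{(t-1)}).$$

If $K$ denotes Kolmogorov complexity, then every computable $J$ satisfies

$$L_J(x)\le\log m-K(x)/n+O(\log n/n).\tag{1}$$

Let $R$ be a universal semimeasure [11], with computable approximations $R_s$. The method $J_s$ of [7] stakes on $a$ in proportion to $R_s(ya)$. Put

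$$S(y)=\sum_{a\in A}R(ya),\qquad N(x)=\prod_{t=1}^n\frac{R(x^{(t)})}{S(x^{(t-1)})},\qquad E_R(x)=\frac1n\log\frac{N(x)}{R(x)}.$$

Here $N$ is Solomonoff's normalization of $R$ [9]. We call $E_R(x)\ge0$ the *excess*. The win of the limit method is

$$L_R(x):=\lim_{s\to\infty}L_{J_s}(x)=\log m-K(x)/n+E_R(x)+O(\log n/n).\tag{2}$$

In [7], where this part of the theory is binary, (2) is asserted without the term $E_R$. The argument given there proves only the lower bound, because the constant in (1) depends on the method and cannot be carried to the limit.

Some effects of normalization are known. Solovay showed that $R(y)/S(y)$ is unbounded; see [6, Exercise 4.5.6] and [5]. Lattimore, Hutter, and Gavane [5] found patterns that $N$ learns and $R$ need not learn. Hutter and Muchnik [2] constructed a universal semimeasure whose predictions fail to converge on a Martin-Löf random sequence. Lattimore and Hutter [4] extended this to all universal mixtures, normalized or not. (Mixtures form a proper subclass of the universal semimeasures [10].) These constructions can be used to obtain a positive excess for some $R$. We know of no earlier upper bound on the excess beyond the trivial one, $K(x)/n+o(1)$, which would allow the capital to double at nearly every step of a random binary sequence.

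In Section 2 we find the exact bound. For two letters, define $p\in[0,1/2]$ by

$$\min\{1,K(x)/n\}=p\log\frac1p+(1-p)\log\frac1{1-p}.$$

By (1), a computable method must pay both terms of this entropy. The limit method can avoid paying the first term, and nothing more:

$$L_R(x)\le1-(1-p)\log\frac1{1-p}+o(1).\tag{3}$$

This holds for every universal $R$, and every point of the curve is approached for a suitable $R$. Table I gives some values.

**TABLE I.** Bounds on the rate of winning for two letters

| $p$ | 0 | 0.05 | 0.1 | 0.2 | $1/e$ | 0.5 |
|---|---|---|---|---|---|---|
| Complexity $K(x)/n$ | 0 | 0.286 | 0.469 | 0.722 | 0.949 | 1 |
| Computable methods, (1) | 1 | 0.714 | 0.531 | 0.278 | 0.051 | 0 |
| Limit method, (3) | 1 | 0.930 | 0.863 | 0.742 | 0.582 | 0.5 |

In Section 3 we show that no choice of universal $R$ removes the excess, and we find the Hausdorff dimension of the set of random sequences on which it appears. In Section 4 we make its rate arbitrarily small. We also show there that the existence statement of [7, Theorem 1] remains true for a different sequence of methods.

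## 2. Limit Prediction and Kolmogorov Complexity

A *semimeasure* is a function $\nu:A^*\to[0,1]$ with $\nu(y)\ge\sum_a\nu(ya)$. It is *semicomputable* if it can be computably approximated from below. A semicomputable semimeasure $R$ is *universal* if it majorizes every other one up to a constant factor. We use three standard facts [6, 8, 11].

(a) $-\log R(x)=K(x)+O(\log n)$ for $x\in A^n$.

(b) If the semimeasures $\nu_1,\nu_2,\dots$ are uniformly semicomputable, then $R\ge ck^{-2}\nu_k$ for some $c>0$ and all $k$.

(c) Let $\mu$ be a positive computable measure. The ratio $R(x^{(n)})/\mu(x^{(n)})$ is bounded if $x$ is Martin-Löf random for $\mu$, and tends to infinity otherwise.

When no measure is named, randomness refers to the uniform measure. From the definition of $N$ we have

$$\frac{N(x)}{R(x)}=\frac1{R(\Lambda)}\prod_{t=0}^{n-1}\frac{R(x^{(t)})}{S(x^{(t)})},\tag{4}$$

and every factor on the right is at least 1.

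For a probability vector $p=(p_0,\dots,p_{m-1})$ put $\hat p_a=p_0+\dots+p_a$ and

$$H(p)=\sum_ap_a\log\frac1{p_a},\qquad G(p)=\sum_ap_a\log\frac1{\hat p_a},$$

omitting terms with $p_a=0$. Both functions are continuous, and $0\le G\le H$. For $0\le h\le\log m$, let $\Gamma(h)$ be the largest $g$ such that $(h,g)$ lies in the convex hull of the points $(H(p),G(p))$. The function $\Gamma$ is concave and continuous on this interval. For $h>\log m$ put $\Gamma(h)=\Gamma(\log m)$.

**THEOREM 1.** *For every universal semimeasure $R$,*

$$E_R(x)\le\Gamma(K(x)/n)+o(1)$$

*as $n\to\infty$, uniformly in $x\in A^n$.*

*Proof.* We need positive rational semimeasures $R_1\le R_2\le\cdots$ that are uniformly computable and tend to $R$. Take a rational $c>0$ with $R(y)\ge cm^{-|y|}$. Choose computable rationals $r_s(y)\ge cm^{-|y|}$ that increase to $R(y)$ and equal $cm^{-|y|}$ for $|y|>s$. Put $R_s(y)=r_s(y)$ for $|y|>s$, and $R_s(y)=\max\{r_s(y),\sum_aR_s(ya)\}$ otherwise. Let $R_0=0$ and $S_s(y)=\sum_aR_s(ya)$.

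The normalizations of the $R_s$ are not monotone in $s$, so universality cannot be applied to them directly. The first of two auxiliary assertions deals with this by taking, for each word separately, a maximum over all stages.

**LEMMA 1.** *Let $\theta\in(0,1]$ and $Z>0$ be rational. Let the numbers $w_s(y,a)\ge0$ be uniformly computable and tend to $w(y,a)$ as $s\to\infty$. Suppose that for every $y$ and $\tau\ge1$ there are numbers $\bar w_s(a)\ge w_s(y,a)$, $1\le s\le\tau$, nonincreasing in $s$, such that*

$$\sum_a\sum_{s=1}^\tau\bar w_s(a)\bigl(R_s(ya)^\theta-R_{s-1}(ya)^\theta\bigr)\le ZR_\tau(y)^\theta.\tag{5}$$

*Then there is a constant $C$ such that, for all $n\ge1$ and $x\in A^n$,*

$$\prod_{t=1}^nw(x^{(t-1)},x_t)\le Cn^2Z^nR(x)^{1-\theta}.$$

*Proof of Lemma 1.* Fix $n$. For a prefix $y$ of $x\in A^n$ define

$$F_\tau(x,y)=\max_{1\le s\le\tau}\ R_s(x)^\theta\prod_{t=|y|+1}^nw_s(x^{(t-1)},x_t).$$

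Let $V_\tau(y)$ be the sum of $F_\tau(x,y)$ over all $x\in A^n$ extending $y$. We show by downward induction on $|y|$ that

$$V_\tau(y)\le Z^{n-|y|}R_\tau(y)^\theta\quad\text{for all }\tau.\tag{6}$$

For $|y|=n$ this is an equality. Let $|y|<n$, fix $\tau$, and put $\bar w_{\tau+1}(a)=0$. If $x$ extends $ya$, then

$$F_\tau(x,y)\le\max_{s\le\tau}\bar w_s(a)F_s(x,ya)\le\sum_{s=1}^\tau\bigl(\bar w_s(a)-\bar w_{s+1}(a)\bigr)F_s(x,ya),$$

because the differences are nonnegative and $F_s$ is nondecreasing in $s$. Summing over $x$ and applying the induction hypothesis at each stage $s$, we obtain

$$V_\tau(y)\le Z^{n-|y|-1}\sum_a\sum_{s=1}^\tau\bigl(\bar w_s(a)-\bar w_{s+1}(a)\bigr)R_s(ya)^\theta.$$

After summation by parts, the double sum is the left side of (5). This proves (6).

Define $\nu_n(x)=Z^{-n}\sup_\tau F_\tau(x,\Lambda)$ on $A^n$. Extend $\nu_n$ to shorter words by summation and to longer words by zero. By (6), the $\nu_n$ are semimeasures, and they are uniformly semicomputable. Hence (b) gives

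$$R(x)\ge cn^{-2}Z^{-n}R(x)^\theta\prod_{t=1}^nw(x^{(t-1)},x_t).$$

The lemma is proved.

The second assertion shows that the extreme case occurs when the letters receive their masses one after another.

**LEMMA 2.** *For each $a\in A$, let $u_a(s)$, $0\le s\le\tau$, be nondecreasing, with $u_a(0)=0$ and $u_a(\tau)=p_a>0$. Put $z_a(s)=p_a^{-1}\sum_{b\ne a}u_b(s)$. If $f$ is concave and nondecreasing on $[0,\infty)$, then for some linear order $\prec$ on $A$,*

$$\sum_a\sum_{s=1}^\tau f(z_a(s))\bigl(u_a(s)-u_a(s-1)\bigr)\ge\sum_ap_a\,f\Bigl(p_a^{-1}\sum_{b\prec a}p_b\Bigr).\tag{7}$$

*Proof of Lemma 2.* Take independent random times $T_a$ with $\Pr\{T_a\le s\}=u_a(s)/p_a$. Order the letters by these times, breaking ties alphabetically, and put $Y_a=p_a^{-1}\sum_{b\prec a}p_b$. By independence, $\mathbf E(Y_a\mid T_a)\le z_a(T_a)$. Jensen's inequality now gives $\mathbf Ef(Y_a)\le\mathbf Ef(z_a(T_a))$.

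The left side of (7) equals $\sum_ap_a\mathbf Ef(z_a(T_a))$. It is therefore at least the expectation of the right side, and some order satisfies (7). The lemma is proved.

We return to the theorem. Fix a rational $\lambda\ge0$ and put

$$\Phi(\lambda)=\max_p\,[G(p)-(1-\lambda)H(p)].$$

For a small rational $\varphi>0$, take

$$\theta=1-\lambda\varphi\ge\tfrac12,\qquad w_s(y,a)=\bigl(R_s(ya)/S_s(y)\bigr)^\varphi.$$

To check (5), fix $y$ and $\tau$. Let $u_a(s)=R_s(ya)/S_\tau(y)$, so that the numbers $p_a=u_a(\tau)$ form a probability vector. Put

$$f(z)=1-(1+z)^{-\varphi},\qquad\bar w_s(a)=1-f(z_a(s)).$$

The numbers $\bar w_s(a)$ do not increase with $s$. They majorize $w_s(y,a)$ because $u_a(s)\le p_a$.

The derivative of $u^\theta$ on $(0,1]$ is at least $\theta$, and $f\ge0$. Thus the left side of (5), divided by $S_\tau(y)^\theta$, is at most

$$\sum_ap_a^\theta-\theta\sum_a\sum_{s=1}^\tau f(z_a(s))\bigl(u_a(s)-u_a(s-1)\bigr).$$

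By Lemma 2, after the letters are renumbered, this does not exceed

$$\sum_ap_a^\theta-\theta\sum_ap_a\bigl(1-(p_a/\hat p_a)^\varphi\bigr)=1+\varphi\ln2\,\bigl(\lambda H(p)-H(p)+G(p)\bigr)+O(\varphi^2).$$

The remainder in this Taylor expansion is uniform in $p$, since $u^{1/2}\ln^2u$ is bounded on $(0,1]$. As $S_\tau(y)\le R_\tau(y)$, condition (5) holds with a rational $Z$, independent of $y$ and $\tau$, for which $\log Z\le\varphi\Phi(\lambda)+O(\varphi^2)$.

Lemma 1 yields $N(x)^\varphi\le Cn^2Z^nR(x)^{\lambda\varphi}$. Put $h=-n^{-1}\log R(x)$. Since $\varphi$ may be arbitrarily small, we conclude that

$$E_R(x)\le\Phi(\lambda)+(1-\lambda)h+o(1),\tag{8}$$

uniformly in $x\in A^n$.

The line $\Phi(\lambda)+(1-\lambda)h$ is the lowest line of slope $1-\lambda$ above the graph of $\Gamma$ on $[0,\log m]$. Since $\Gamma(0)=0$ and $\Gamma(h)\le h$, the supporting lines at interior points have slope at most 1. Hence the infimum of our lines over rational $\lambda\ge0$ equals $\Gamma$ on this interval. By compactness, finitely many of them approximate $\Gamma$ to any prescribed accuracy. Finally, $h\le\log m+o(1)$, and $h=K(x)/n+o(1)$ by (a). The theorem is proved.

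**THEOREM 2.** *For every $h\in[0,\log m]$ and $\varepsilon>0$ there are a universal semimeasure $R$ and a sequence $x\in A^\infty$ such that*

$$\Bigl|\lim_{n\to\infty}K(x^{(n)})/n-h\Bigr|<\varepsilon,\qquad\liminf_{n\to\infty}E_R(x^{(n)})>\Gamma(h)-\varepsilon.$$

*For $h=\log m$ the sequence can be taken Martin-Löf random.*

*Proof.* We use the leftmost random sequence of Hutter and Muchnik [2], together with a semimeasure of the kind used in [2, 4].

Choose positive rational probability vectors $p^1,\dots,p^k$, not necessarily distinct, over which the averages of $H$ and $G$ are within $\varepsilon/2$ of $h$ and $\Gamma(h)$. For $h=\log m$ take only the uniform vector. Let $\mu$ be the product measure that uses these vectors periodically, and let $M$ be any universal semimeasure.

Define $x_t$ as the least letter $a$ with $M(x^{(t-1)}a)\le\mu(x^{(t-1)}a)$. Such a letter exists by induction. By (c), $x$ is random for $\mu$. In particular, its letters have the frequencies $p^j$ at the positions congruent to $j$ modulo $k$.

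Put $\nu(y)=\mu(y)$ if $y\le x^{(|y|)}$ lexicographically, and $\nu(y)=0$ otherwise. The set of words of the first kind is closed under prefixes, so $\nu$ is a semimeasure. This set is also enumerable: $y$ belongs to it exactly when every smaller word of the same length has a prefix $v$ with $M(v)>\mu(v)$. Thus

$$R=(\nu+\delta M)/(1+\delta)$$

is universal for every rational $\delta>0$.

On the prefixes of $x$ we have $\mu/(1+\delta)\le R\le\mu$. By (a), $K(x^{(n)})/n$ tends to $k^{-1}\sum_jH(p^j)$. If $t\equiv j\pmod k$ and $x_t=a$, then

$$R(x^{(t-1)})/S(x^{(t-1)})\ge1/(\hat p^{\,j}_a+\delta).$$

It follows from (4) that

$$\liminf_{n\to\infty}E_R(x^{(n)})\ge\frac1k\sum_{j=1}^k\sum_ap_a^j\log\frac1{\hat p^{\,j}_a+\delta}.$$

As $\delta\to0$, the right side tends to $k^{-1}\sum_jG(p^j)$. The theorem is proved.

**COROLLARY 1.** *Put $\gamma_1=0$ and $\gamma_m=\exp(\gamma_{m-1}-1)$, so that $\gamma_2=1/e$ and all $\gamma_m<1$. For every universal $R$ the following bounds hold for words $x$ of length $n\to\infty$.*

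1. *$N(x)/R(x)\le\exp(\gamma_mn+o(n))$.*
2. *If $K(x)=n\log m-o(n)$, then $L_R(x)\le\log m-m^{-1}\log m!+o(1)$.*
3. *If $m=2$, then (3) holds.*

*None of these rates can be lowered in the class of all universal semimeasures.*

*Proof.* By Theorems 1 and 2 and (2), it suffices to calculate $\Gamma$.

For the first assertion we maximize $G$. Put $u=1-p_{m-1}$ and, for $u>0$, let $p'=(p_0,\dots,p_{m-2})/u$. Then $G(p)=u(G(p')-\log u)$. By induction on $m$,

$$\ln2\cdot\max_pG(p)=\max_{0<u\le1}u(\gamma_{m-1}-\ln u)=\gamma_m.$$

For the second, $\Gamma(\log m)$ is the value of $G$ at the uniform vector.

For the third, $G(p,1-p)=p\log(1/p)$. The function $p\log(1/p)+(1-p)\log(1-p)$ is concave on $[0,1/2]$ and vanishes at both ends. So, of two vectors with the same entropy, the one with $p\le1/2$ has the larger $G$. Along this branch the slope $dG/dH$ equals $(\ln(1/p)-1)/\ln((1-p)/p)$. Its derivative in $p$ is

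$$\frac{H(p,1-p)\ln2-1}{p(1-p)\ln^2((1-p)/p)}<0.$$

The branch is therefore concave, and $\Gamma(H(p,1-p))=p\log(1/p)$ for $p\le1/2$. The corollary is proved.

Thus normalization gains asymptotically less than a factor of $e$ per game, whatever the size of the alphabet.

## 3. Limit Prediction of Random Sequences

In Theorem 2 the semimeasure was chosen to make the excess large. Now let it be arbitrary, and define

$$X_R=\Bigl\{x\in A^\infty:\ x\text{ is Martin-Löf random and }\liminf_{n\to\infty}L_R(x^{(n)})>0\Bigr\}.$$

On each sequence of $X_R$ the capital of every computable method is bounded, while that of the limit method grows exponentially. The set has uniform measure zero, because the capital is a nonnegative martingale. As in [7], we write $DH(X)$ for the Hausdorff dimension of the set of real numbers whose $m$-ary expansions lie in $X$.

**THEOREM 3.** *For every universal semimeasure $R$, $DH(X_R)=1$.*

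*Proof.* We construct semimeasures that watch the enumeration of $R$ and move their mass away from words on which $R$ has already placed mass. A waiting argument of this type is used in [5] to show that $R/S$ is unbounded. Here it must work at a positive proportion of positions and on a large set of sequences.

Fix an integer $d\ge1$. For $k\ge1$ put $q=m^{-k}$, and divide the positions into phases $j=1,2,\dots$. Phase $j$ consists of $j$ *test blocks* of length $k$, followed by a *free block* of length $djk$. Let $\varepsilon_j=1/(j(j+1))$ and

$$D(y)=\sum_{i=0}^{k-1}\sum_{a\ne0}R(y0^ia).$$

We enumerate a tree of triples $(y,v,r)$, where the word $y$ ends at a block boundary, $v$ is a mass, and $r$ is a threshold. The root is $(\Lambda,1,1)$.

If the free block of phase $j$ follows $y$, the successors of $(y,v,r)$ are $(yz,m^{-djk}v,r+\varepsilon_j)$ for all $z\in A^{djk}$.

If a test block follows $y$, the successor $(y0^k,qv,r)$ is created at once. We then wait for the two enumerable events below, and respond only to the one discovered first.

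* (I) If $R(y0^k)>rqv$, create $(yz,qv,r)$ for all $z\in A^k\setminus\{0^k\}$.
* (II) If $D(y)>3qv$, create $(y0^k,(1-q)v,r-q)$.

In every case the successors have total mass at most $v$. All thresholds are less than 2, since $\sum_j\varepsilon_j=1$.

At a block boundary let $\nu_k(y)$ be the total mass of the triples with word $y$, counted with multiplicity. Inside a block define $\nu_k$ by summation over the extensions to the next boundary. These are uniformly semicomputable semimeasures. By (b), we can fix $k$ so large that

$$R(y)\ge10qv\quad\text{for every triple }(y,v,r).\tag{9}$$

Call a triple *good* if $R(y)\le rv$. The root is good, and a good triple has $r>0$. Starting at the root, we retain good successors as follows.

Before a test block we retain exactly one successor. There are three cases.

* If neither event ever occurs, then $(y0^k,qv,r)$ is good. Moreover, by (9),
$$R(y0^k)+D(y)\le5qv\le R(y)/2.\tag{10}$$
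* If we responded to (I), then $\sum_{z\ne0^k}R(yz)<(m^k-1)rqv$. Hence one of the successors with $z\ne0^k$ is good.
* If we responded to (II), the new successor is good, because
$$R(y0^k)\le R(y)-D(y)<(r-3q)v\le(r-q)(1-q)v.$$

Before the free block of phase $j$ we retain all good successors. By Markov's inequality, they form a proportion at least $\varepsilon_j/(r+\varepsilon_j)\ge\varepsilon_j/2$ of the successors.

Let $X$ be the set of sequences given by infinite chains of retained triples. We first show that $X\subset X_R$. Along such a chain the threshold stays positive, so (II) is used at most $2/q$ times. Each use multiplies $vm^{|y|}$ by $(1-q)/q$, and the other steps preserve this quantity. Therefore $R(y)m^{|y|}$ is bounded at the block boundaries of every $x\in X$. By (c), $x$ is Martin-Löf random. In particular, $0^k$ has frequency $q$ among its test blocks.

With at most $2/q$ exceptions, these occurrences of $0^k$ satisfy (10). For such a block put $f_i=R(y0^i)/S(y0^i)\ge1$. Iterating the identity

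$$R(y0^i)=f_i\Bigl(R(y0^{i+1})+\sum_{a\ne0}R(y0^ia)\Bigr)$$

gives $R(y)\le f_0\cdots f_{k-1}\,(R(y0^k)+D(y))$. Hence $f_0\cdots f_{k-1}\ge2$.

The first $n$ positions contain $(1+o(1))n/((d+1)k)$ test blocks. Since $K(x^{(n)})/n\to\log m$, equations (2) and (4) give

$$\liminf_{n\to\infty}L_R(x^{(n)})=\liminf_{n\to\infty}E_R(x^{(n)})\ge\frac q{(d+1)k}>0.$$

It remains to estimate $DH(X)$. Define a probability measure $\pi$ on $X$ by choosing uniformly among the retained successors at each step. Distinct retained successors have distinct words. Phase $j$ ends at position $n_j=(d+1)kj(j+1)/2$, and for every $x\in X$,

$$\pi(x^{(n_j)})\le m^{-n_jd/(d+1)}\prod_{i=1}^j2i(i+1).$$

The logarithm of the product is $o(n_j)$, and $n_{j+1}/n_j\to1$. Thus

$$\liminf_{n\to\infty}\frac{-\log\pi(x^{(n)})}{n\log m}\ge\frac d{d+1}\quad\text{for all }x\in X.$$

By Billingsley's lemma [1, Section 14], a lower bound of this form on a set of positive $\pi$-measure is a lower bound for its Hausdorff dimension. So $DH(X_R)\ge d/(d+1)$ for every $d$. The theorem is proved.

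## 4. The Efficiency of Limit Prediction for Different Semimeasures

Any two universal semimeasures agree up to a constant factor. Their normalizations can nevertheless differ exponentially. To describe this dependence, put

$$g(R)=\limsup_{n\to\infty}\ \max_{x\in A^n}E_R(x).$$

**THEOREM 4.** *For every universal semimeasure $R$,*

$$0<g(R)\le\gamma_m\log e.$$

*The values of $g$ on universal semimeasures are dense in this interval.*

*Proof.* The inequalities follow from Theorem 3 and Corollary 1. Theorem 2 gives values arbitrarily close to the upper end. We now construct values arbitrarily close to zero.

Let $M$ be universal and put $M^{[j]}(y)=\sum_{z\in A^j}M(yz)$. These are semicomputable semimeasures, they do not increase with $j$, and $\sum_aM^{[j]}(ya)=M^{[j+1]}(y)$. For a perfect square $k$, the semimeasure

$$R=\frac1k\sum_{j=0}^{k-1}M^{[j]}$$

is universal. With $f(u)=(1+1/(ku))^{1/2}$ we have

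$$\frac{R(y)}{S(y)}=1+\frac{M(y)-M^{[k]}(y)}{\sum_{j=1}^kM^{[j]}(y)}\le f\Bigl(\frac{M^{[k]}(y)}{M(y)}\Bigr)^2.\tag{11}$$

Fix a word $v$ of length less than $k$, and consider $R'(y)=M(vy)$ on words $y$ over the alphabet $A^k$. This semimeasure is universal. Indeed, any semicomputable semimeasure over $A^k$ can be transferred to $A^*$ by prefixing $v$ and filling in the intermediate lengths by summation.

Apply Lemma 1 to $R'$, with

$$\theta=1,\qquad w_s(y,a)=f\bigl(S'_s(y)/R'_s(y)\bigr),\qquad\bar w_s(a)=f\bigl(S'_s(y)/R'_\tau(y)\bigr).$$

Since $f$ decreases, $\bar w_s$ is a nonincreasing majorant of $w_s$, and the left side of (5) is at most

$$R'_\tau(y)\int_0^1f(u)\,du\le R'_\tau(y)\,(1+2/\sqrt k).$$

We may therefore take $Z=1+2/\sqrt k$.

Let $x\in A^n$ begin with $v$, and complete its last block arbitrarily. By the lemma and (11), the factors of (4) with $t\equiv|v|\pmod k$ have product at most $C^2n^4Z^{2\lceil n/k\rceil}$. There are finitely many words $v$, so one constant $C$ serves for all of them. Multiplying over the $k$ residue classes, we obtain

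$$g(R)\le2\log(1+2/\sqrt k),$$

which tends to zero as $k\to\infty$.

Finally, let $U$ and $V$ be universal. Their ratio is bounded above and below, so $\log((1-t)U(y)+tV(y))$ is Lipschitz in $t\in[0,1]$, uniformly in $y$. By (4), $g((1-t)U+tV)$ is continuous in $t$. Rational $t$ give universal semimeasures, and their values of $g$ are dense between $g(U)$ and $g(V)$. The theorem is proved.

We have not determined whether a single universal semimeasure attains the value $\gamma_m\log e$.

The excess disappears if universality is weakened by a polynomial factor. Let $Q_n$ be the additive function on words that agrees with $R$ on $A^n$ and divides its mass equally among the letters afterwards. Put

$$Q=\sum_{n\ge0}\frac{Q_n}{(n+1)(n+2)}.$$

Then $Q$ is an additive semicomputable semimeasure, and for $x\in A^n$,

$$\frac{R(x)}{(n+1)(n+2)}\le Q(x)\le CR(x).$$

Its normalization is $Q/Q(\Lambda)$. Hence the computable methods $J_s$ built from positive approximations of $Q$ satisfy

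$$\lim_{s\to\infty}L_{J_s}(x)=\log m-K(x)/n+O(\log n/n).$$

This is the existence statement of [7, Theorem 1]. By Theorem 3, the methods built from a universal semimeasure never have this property.
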